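# A $(\log t)^{3/2}$ Law for Relaxation and Covariance Decay in the Gaussian Random Functional Dynamic Spatio-Temporal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya, the evolutionary function is drawn once from a Gaussian process and is then applied at every time step. When its linear mean is contracting, almost every draw gives a geometrically ergodic state process. We ask how slow the geometric rate can be, and what memory remains after averaging over the draws. We prove that the relaxation time exceeds $t$ with probability $\exp\{-(K+o(1))(\log t)^{3/2}\}$. The covariance of the observed process approaches its limit at the same rate, and hence more slowly than any stretched exponential, however small the nonlinearity. The constant $K$ comes from a variational problem over bistable maps and depends on the covariance kernel of the evolutionary function only through its integral. We solve the variational problem when the mean function is constant.

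## 1 Introduction

Gaussian processes are often used as priors for the unknown dynamics of a state space model [8, 10]. Guha and Bhattacharya [11] brought this construction to spatial time series under the name GRFDSTM. Such a prior also fixes, implicitly, a distribution for the time over which the process remembers its past.

Theorem 3.5 of [11] states that, for a contracting mean and a weak nonlinearity, the covariance is geometric in the time lag up to a small additive error. An additive error leaves the long lags undetermined. There the prior matters in a different way, because it occasionally produces a function with two stable regimes, between which the state switches very rarely.

The relevant scale is easy to guess. Gaussian noise needs a time of about $e^{cL^2}$ to leave a regime of width $L$. To create one, the random function must deviate by order $L$ along an interval of length $L$, which has probability about $e^{-cL^3}$. Eliminating $L$ suggests the rate $(\log t)^{3/2}$. We prove that no other mechanism is more likely, identify the constant, and show that the slow draws do not cancel in the averaged covariance.

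Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Existing Results on Relaxation in Random and Nonlinear Dynamics

Beckers and Hirche [3] study stability and equilibrium laws of Gaussian process state space models in which the predictive law is sampled afresh at each step. Deep Gaussian processes, whose ergodicity is studied in [7], likewise use a new function in each layer. In these models an atypical draw does not persist.

For one fixed map with vanishing noise, Kifer [12] developed the discrete-time Freidlin–Wentzell theory, from which we take the notion of action. The eigenvalues near the unit circle are described by Mayberry [15], Baudel and Berglund [2] and Berglund [4]. These spectral results assume a fixed smooth system with finitely many limit sets. After rescaling, our map changes with the noise level and may oscillate on the scale of the noise. We therefore need estimates that are uniform over maps, with no assumption on their attractors.

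The closest earlier work is that of Le Doussal and Monthus [13]. They use real-space renormalization to compute the law of the equilibration time for Arrhenius dynamics in a quadratic plus Brownian potential. The exponent $3/2$ already occurs in their setting, where the question reduces to the largest barrier of the potential. The state process of the GRFDSTM has no potential and is not reversible. It can jump over barriers and follow cycles, and its eigenvalues can be complex. Its rate constant is determined by a different problem.

The general principle that rare samples govern averaged relaxation is familiar from the Griffiths phase of disordered magnets [5]. We also borrow from Deuflhard and Weber [6] and Gaveau and Schulman [9] the idea of locating metastable states at the extreme points of the range of the slow eigenfunctions.

## 3 Memory of the GRFDSTM

The model is
$$Y(\mathbf s,t)=f(X(\mathbf s,t))+\epsilon(\mathbf s,t),\qquad X(\mathbf s,t)=g(X(\mathbf s,t-1))+\eta(\mathbf s,t).$$
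Here $X(\cdot,0)$ is a Gaussian field, and $\epsilon(\cdot,t)$ and $\eta(\cdot,t)$ are centered stationary Gaussian fields, independent and identically distributed in time. The evolutionary function is
$$g(x)=\beta_{0g}+\beta x+W(x),$$
where $W$ is a centered stationary Gaussian process with covariance function $c_g$. The function $f$ has the same form, with covariance function $c_f$. All these ingredients are independent. We assume the following.

- **(A)** $|\beta|<1$ and $\sigma_\eta^2=\operatorname{Var}\eta(\mathbf s,t)>0$.
- **(B)** $c_f$ and $c_g$ are Hölder continuous at $0$, $c_g\ge0$, and $S_g=\int_{\mathbb R}c_g(x)\,dx$ lies in $(0,\infty)$.
- **(C)** $c_f$ has a spectral density bounded below by $C^{-1}e^{-C\omega^2}$ for some $C$.

The squared exponential, powered exponential and Matérn kernels satisfy (B) and (C). Condition (C) is needed only for the covariance.

### 3.1 Traps and Their Cost

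Call a continuous map $G:\mathbb R\to\mathbb R$ *admissible* if $H(u)=G(u)-\beta u$ has compact support. Its *cost* is $\mathcal E(G)=\int H^2$.

A path $u_0,\dots,u_n$ has increments $\xi_k=u_k-G(u_{k-1})$ and *action* $\sum_k\xi_k^2$. For $n\ge1$, let $A_n^\ell(a)$ be the set of endpoints of paths of length $n$ that start at $a$ and have action less than $\ell$.

A *system of $m$ traps of depth $\ell$* consists of disjoint sets $U_1,\dots,U_m$, points $a_1,\dots,a_m$ and a permutation $\varsigma$ such that
$$A_n^\ell(a_j)\subset U_{\varsigma^n(j)}\qquad\text{for all }j\text{ and all }n\ge1.$$
We always require $m\ge2$. Define
$$\kappa(\beta)=\inf\{\mathcal E(G):G\text{ is admissible and has a system of traps of depth }1\}.$$

**Proposition 3.1.** *(a) We have $\kappa(0)=8/3$, and in general*
$$0<\kappa(\beta)\le\min\Big\{\frac83,\ \frac{4(1-|\beta|)^{1/2}}{(1+|\beta|)^{3/2}}\Big\}.$$

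*(b) There is $\kappa'>\kappa(\beta)$ such that, if $\mathcal E(G)<\kappa'$, every system of depth $1$ for $G$ has exactly two traps. Its permutation fixes them if $\beta>0$ and exchanges them if $\beta<0$.*

The rate constant of the model is
$$K=\sqrt2\,\kappa(\beta)\,\frac{\sigma_\eta^3}{S_g}.$$
For $\beta=0$ and the kernel $c_g(x)=\sigma_g^2e^{-\lambda_gx^2}$ used in [11], this is
$$K=\frac83\sqrt{\frac{2\lambda_g}{\pi}}\;\frac{\sigma_\eta^3}{\sigma_g^2}.$$

### 3.2 The Relaxation Time

Given $g$, the state at one site is a Markov chain with kernel $P(x,\cdot)=N(g(x),\sigma_\eta^2)$. Let $\mathcal B$ be the Banach space of Borel functions with norm $\sup_x|r(x)|/(1+|x|)$.

Almost surely $W(x)=o(|x|)$, so $1+|x|$ satisfies a geometric drift condition. The transition density is continuous and positive. The chain therefore has a stationary law $\mu$, and $P^n$ converges geometrically in operator norm on $\mathcal B$ to the projection $\Pi r=\mu(r)$ [16, Chapter 16]. Define the *relaxation time* $\tau=\tau(g)$ by letting $1-1/\tau$ be the spectral radius of $P-\Pi$.

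**Theorem 3.2.** *Under (A) and (B),*
$$\lim_{t\to\infty}\frac{\log\mathbb P(\tau>t)}{(\log t)^{3/2}}=-K.$$

### 3.3 Dependence and Covariance Structure at Long Lags

As in [11], let $c_y((\mathbf s,t),(\mathbf s^*,t^*))$ be the covariance function of $Y$, with $f$ and $g$ integrated out. The level $\mu(f)$ is random and is shared by all observations. It contributes the constant $C_\infty=\operatorname{Var}\mu(f)$, which is positive under (C).

**Theorem 3.3.** *Assume (A), (B) and (C).*

*(a) For any two sites, as $k\to\infty$,*
$$\limsup_{t\to\infty}\big|c_y((\mathbf s,t),(\mathbf s^*,t+k))-C_\infty\big|\le\exp\{-(K+o(1))(\log k)^{3/2}\}.$$

*(b) The limit $C(k)=\lim_{t\to\infty}c_y((\mathbf s,t),(\mathbf s,t+k))$ exists. If $\beta\ne0$, then*
$$C(k)-C_\infty=(\operatorname{sgn}\beta)^k\exp\{-(K+o(1))(\log k)^{3/2}\}.$$
*If $\beta=0$, the same formula holds along even $k$, with a positive sign.*

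Part (b) needs more than Theorem 3.2. A slow mode of a nonreversible chain can contribute to the covariance with either sign, so different draws could cancel. The strict inequality $\kappa'>\kappa(\beta)$ lets us exclude this.

The following is immediate from the two theorems.

**Corollary 3.4.** *For every positive value of $c_g(0)$, all moments of $\tau$ are finite, but $\mathbb E\exp(\tau^\alpha)=\infty$ for every $\alpha>0$. The sequence $C(k)-C_\infty$ decays faster than every power of $k$, but is not $O(\exp(-k^\alpha))$ for any $\alpha>0$. In particular, it is not the autocovariance of a stable finite-dimensional linear state space model.*

## 4 Discussion and Concluding Remarks

The geometric approximation of [11] cannot hold with a small relative error at all lags. Reducing the variance of $g$ increases $K$ but leaves the form of the decay unchanged. The smoothness of $g$ plays no role, since kernels with the same integral give the same constant. Moreover, $K\to0$ as $|\beta|\to1$.

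The results are logarithmic asymptotics, and they do not say at what lag the rare draws begin to dominate. We have no closed form for $\kappa(\beta)$ when $\beta\ne0$. For distinct sites, and for odd lags when $\beta=0$, we prove only the upper bound. The arguments use the order and the dimension of the real line, so vector-valued states would need further ideas.

## Appendix

Write $\kappa=\kappa(\beta)$, $A_n=A_n^1$, $b=(1+|\beta|)/2$ and $b_1=(1+b)/2$. We use two elementary facts throughout.

- Replacing $G$ by $sG(\cdot/s)$ multiplies depths by $s^2$ and the cost by $s^3$.
- The set $A_n(a)$ is an open interval containing $(G^n(a)-1,G^n(a)+1)$. It is connected because it is a continuous image of the unit ball of increments.

### Proof of Proposition 3.1

Call $a$ and $a'$ *separated* if $A_n(a)\cap A_n(a')=\emptyset$ for $n=1,2$. Put $\kappa^*=32/3$ if $\beta=0$, and $\kappa^*=8/3+2\pi|\beta|$ otherwise.

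**Lemma A.1.** *(i) If $\beta=0$ and two points are separated, then $\mathcal E(G)\ge8/3$.*

*Now suppose that $\mathcal E(G)<\kappa^*$.*

*(ii) If $\beta=0$, no three points are pairwise separated. If $\beta\neq0$ and $a,a'$ are separated, then $A_2(a),A_2(a')$ lie in the same order as $A_1(a),A_1(a')$ when $\beta>0$, and in the opposite order when $\beta<0$.*

*(iii) If all the sets $A_n(a)$ lie in $[-R,R]$, then $A_n(a)\cap A_{n+q}(a)\ne\emptyset$ for some $q\in\{1,2\}$ and some $n\ge1$ with $n+q\le R+1$.*

*Proof.* Let $a,a'$ be separated, with $y=G(a)<y'=G(a')$. Then $y'-y\ge2$. For $|x|<1$, the open interval of radius $\sqrt{1-x^2}$ about $G(y+x)$ lies in $A_2(a)$, and similarly for $y'$. Hence
$$|G(y'+x)-G(y+x)|\ge2\sqrt{1-x^2}.$$
If $\beta=0$, or if the order in (ii) fails, it follows that
$$|H(y'+x)-H(y+x)|\ge2\sqrt{1-x^2}+2|\beta|.$$
Therefore
$$\mathcal E(G)\ge\frac12\int_{-1}^1\big(2\sqrt{1-x^2}+2|\beta|\big)^2dx\ge\frac83+2\pi|\beta|.$$
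Three numbers at mutual distances at least $2\sqrt{1-x^2}$ have sum of squares at least $8(1-x^2)$. So for $\beta=0$, three separated points force $\mathcal E(G)\ge32/3$. This proves (i) and (ii).

For (iii), two of the first $\lfloor R\rfloor+1$ intervals $A_n=A_n(a)$ must meet. Among them choose a meeting pair $A_n,A_{n+q}$ with $q$ minimal. The points $G^{i-1}(a)$, $n\le i<n+q$, are then pairwise separated. If $\beta=0$, this gives $q\le2$. Otherwise consider the disjoint intervals
$$A_n\cup A_{n+q},\ A_{n+1},\ \dots,\ A_{n+q-1}.$$
By (ii), their cyclic shift is monotone. A monotone permutation has order at most $2$, so again $q\le2$. ∎

**Lemma A.2.** *There is $c_0=c_0(\beta)>0$ with the following property. If $U=\bigcup_nA_n(a)$ and $\int_UH^2<c_0$, then $[-\frac12,\frac12]\subset A_n(a)\cap A_{n+1}(a)$ for some $n$.*

*Proof.* Take $c_0=\rho^3$, where $\rho\le(1-|\beta|)/40$ is small. We build a path step by step.

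Let $y$ be the image under $G$ of the current point, and put $\rho_y=\rho/\max(1,y^2)$. As long as the action so far plus $\rho_y^2$ is below $1$, the interval of radius $\rho_y$ about $y$ lies in $U$. It therefore contains a point $u$ with $|H(u)|\le\rho\max(1,|y|)$, which we take as the next point. Then
$$|G(u)|\le|\beta||y|+2\rho\max(1,|y|)\le b\max(|y|,1/10).$$
So $|y|$ decreases geometrically until it is at most $1/10$, and it then stays there. The action used up to one step after that time is at most $C(\beta)\rho^2$, which is below $1/2$ for small $\rho$. At both of these consecutive times, a further action of at most $0.36$ reaches any point of $[-\frac12,\frac12]$. ∎

*Part (a).* Suppose that a system of depth $1$ has cost below $c_0$. Lemma A.2 gives $\varsigma(j)=j$ and $0\in U_j$ for every $j$, which contradicts disjointness. Hence $\kappa\ge c_0$. Lemma A.1(i) gives $\kappa(0)\ge8/3$.

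For the upper bounds we construct odd maps with $\beta\ge0$. Replacing $G$ by $-G$ then covers $\beta<0$. First take
$$G(u)=\max\big\{\beta u,\ \sqrt{(2u-u^2)_+}\big\},\qquad u\ge0,$$
whose cost is at most $8/3$. Consider a path from $1$ with action below $1$, and let $\ell_n=1-\sum_{k\le n}\xi_k^2$. We show by induction that $u_n>0$ and $G(u_n)\ge\sqrt{\ell_n}$.

Put $y=G(u_{n-1})$ and $u=u_n$. Then $|u-y|<\sqrt{\ell_{n-1}}\le y$, so $u>0$. If $\beta u\ge1$, there is nothing more to prove. Otherwise $\ell_n\le2u-u^2$, as the following cases show.

- If $y\le1$, then $\ell_n\le y^2-(u-y)^2\le2u-u^2$.
- If $u\le1<y$, then $\ell_n\le1-(u-y)^2\le1-(u-1)^2$.
- If $u,y>1$, the path has already exceeded $1/\beta$. Its first step to do so had increment above $1/\beta-1>u-1$, so $\ell_n\le1-(u-1)^2$.

The two open half-lines are thus traps, and $\kappa\le8/3$.

Next put $\rho=(1-\beta^2)^{-1/2}$ and take $a>\rho$. Let $H=(1-\beta)a$ on $[a-\rho,a+\rho]$, cut it off just outside this interval, and extend it oddly. By the Cauchy–Schwarz inequality, a path from $a$ with action below $1$ satisfies
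$$|u_n-a|=\Big|\sum_k\beta^{n-k}\xi_k\Big|<\rho.$$
Letting $a\downarrow\rho$ gives $\kappa\le4(1-\beta)^2\rho^3$, which is the second bound.

*Part (b).* Since $\kappa^*>\kappa$, we may assume $\mathcal E(G)<\kappa^*$. Lemma A.1(ii) settles the case $\beta=0$, so let $\beta\ne0$.

Shrink each $U_j$ to the union of the sets $A_n(a_i)$ that it is required to contain. The new sets are bounded and open, and their components have length at least $2$. There are thus finitely many components, and $G$ maps each one into a component. Let $I_1<\dots<I_{m'}$ be the periodic components. Every $U_j$ contains one, so $m'\ge m$.

Each $I_i$ contains a point $G^n(a_j)$, and $A_k(G^n(a_j))\subset A_{n+k}(a_j)$. With these base points the $I_i$ form a system of traps. By Lemma A.1(ii), its permutation is the identity if $\beta>0$ and the order reversal if $\beta<0$. If $m'=2$, the conclusion of (b) holds. It remains to show that $m'\ge3$ forces $\mathcal E(G)\ge\kappa+c_1$ for some $c_1=c_1(\beta)>0$.

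Suppose that some cycle of intervals has a union $U$ that does not contain $[-\frac12,\frac12]$, and that at least two intervals lie outside it. Then $\int_UH^2\ge c_0$ by Lemma A.2. Set $H=0$ on $U$, except arbitrarily near its endpoints. The other traps survive, so $\mathcal E(G)\ge\kappa+c_0$.

Such a cycle exists unless $\beta<0$, $m'=3$ and $I_2\supset[-\frac12,\frac12]$. In that case fix $0<\rho<1/4$. Keep $G$ on $\bar I_1\cup\bar I_3$, and replace it elsewhere by
$$-\operatorname{sgn}(u)\max(|\beta u|,2\rho),$$
interpolating linearly on very short intervals to restore continuity. The new map $G'$ has cost at most $\mathcal E(G)+17\rho^3/|\beta|$. It satisfies $\mp G'(u)\ge2\rho$ whenever $\pm u\ge\rho$.

Take a path for $G'$ from the base point of $I_1$ or $I_3$, with action below $1+\rho^2$. It alternates between these intervals until its action reaches $1$. At that step it lands within $\rho$ of the appropriate interval, and all later increments are smaller than $\rho$ in modulus. So the path alternates in sign throughout, and the half-lines are traps of depth $1+\rho^2$. By scaling,
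$$\mathcal E(G)\ge(1+\rho^2)^{3/2}\kappa-17\rho^3/|\beta|.$$
This exceeds $\kappa$ for a small fixed $\rho$. We take $\kappa'=\min(\kappa^*,\kappa+c_1)$, and $\kappa'=\kappa^*$ if $\beta=0$. ∎

### Proof of Theorem 3.2

We use Dudley's entropy bound and two standard Gaussian inequalities [1, 14].

- **Concentration.** If $Z$ is an almost surely finite supremum of centered, jointly Gaussian variables with variances at most $v$, then $\mathbb P(Z\ge\mathbb EZ+x)\le e^{-x^2/2v}$.
- **Shift.** If $h$ has Cameron–Martin norm $\|h\|_{CM}$ and $\mathcal A$ is a symmetric Borel set, then $\mathbb P(W-h\in\mathcal A)\ge e^{-\|h\|_{CM}^2/2}\,\mathbb P(W\in\mathcal A)$.

**Rescaling.** By translating the state and using stationarity, we may take $\beta_{0g}=0$. For a large parameter $\lambda$, put
$$L=\sigma_\eta\sqrt{2\lambda},\qquad \Lambda=\frac{L^3}{2S_g},\qquad R=\lambda^{1/3},\qquad I=[-R,R],\qquad\nu=e^{-\lambda^{8/5}}.$$
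Then $\kappa\Lambda=K\lambda^{3/2}$. In the variable $u=x/L$, the chain becomes
$$X_n=G(X_{n-1})+\xi_n,\qquad G(u)=\beta u+H(u),\qquad H(u)=W(Lu)/L,$$
where $\xi_n$ has density $\sqrt{\lambda/\pi}\,e^{-\lambda\xi^2}$. We keep the names $P$, $\mu$ and $\Pi$, and write $\mathcal E_I=\int_IH^2$.

The covariance operator of $W$ on $L^2$ has norm at most $S_g$, and $\mathbb E\,\mathcal E_I\to0$. Concentration of the $L^2$ norm therefore gives, for each $c>0$,
$$\mathbb P(\mathcal E_I>c)\le e^{-(c-o(1))\Lambda}.\tag{1}$$

Fix a large constant $B$. Call $G$ *regular* if

- $|G(u)|\le b\max(|u|,R)$ for all $u$, and
- $|G(u)-G(v)|\le1/\lambda$ whenever $u,v\in I$ and $|u-v|\le\lambda^{-B}$.

Then
$$\mathbb P(G\text{ is not regular})\le\nu.\tag{2}$$
Indeed, failure of the first condition requires $|W(x)|>(b-|\beta|)\max(|x|,LR)$ for some $x$. Concentration on unit intervals bounds its probability by $\exp(-\lambda^{5/3}/C)$. For the second condition, (B) and Dudley's bound allow us to choose $B$ so that the oscillation of $H$ on an interval of length $2\lambda^{-B}$ has mean at most $\lambda^{-3}$, with increments of variance at most $\lambda^{-6}$. Concentration and a union bound then give (2).

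From now on $\lambda$ is large, and all constants $C$ and terms $o(1)$ are uniform over regular $G$. Put
$$w(u)=\max(1,|u|/R),\qquad w_*=w\mathbf 1_{I^c},\qquad\|r\|=\sup|r|/w,\qquad|r|_I=\sup_I|r|.$$
The norm $\|\cdot\|$ is equivalent to that of $\mathcal B$. For regular $G$, leaving $I$ requires $|\xi|\ge(1-b)R$, while outside $I$ the map contracts towards $0$. Thus, for $p=1,2$,
$$Pw_*^p\le b_1w_*^p+\nu,\qquad P^nw_*^p\le b_1^nw_*^p+C\nu,\qquad\mu(w_*^p)\le C\nu.\tag{3}$$
Since $|r|\le|r|_I+\|r\|w_*$, it follows that
$$\|P^nr\|\le|r|_I+(b_1^n+C\nu)\|r\|.\tag{4}$$
In particular, the powers of $P$ are uniformly bounded.

**Lemma A.3.** *Let $G$ be regular and $e^{-2\lambda}\le\delta\le e^{-\lambda}$. There is a circle about $0$, with radius in $(1-\delta,1-\delta/2)$, outside which the spectrum of $P$ consists of finitely many eigenvalues of finite multiplicity. Their spectral projection $\Pi_\delta$ satisfies*
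$$\|P^n-P^n\Pi_\delta\|\le\exp(\lambda^3-n\delta/2)\qquad\text{for all }n\ge1.$$
*If $\tau\le1/\delta$, then $\Pi_\delta=\Pi$.*

*Proof.* Divide $I$ into $N=\lceil2R\lambda\rceil$ equal cells. Let $\mathsf B:\mathcal B\to\ell^\infty_N$ take averages over the cells. Let $\mathsf A:\ell_N^\infty\to\mathcal B$ apply $P$ to the corresponding step function on $I$. Both have norm at most $1$.

The transition density has total variation $O(\sqrt\lambda)$ in its second variable. By (3), the operator $\mathsf E=P-\mathsf{AB}$ therefore has norm at most $b_1+o(1)$. Fix $b_2\in(b_1,1)$. For $|z|\ge b_2$, put
$$\mathsf R=(z-\mathsf E)^{-1},\qquad\mathsf M=\mathsf{BRA},\qquad\Delta(z)=\det(1-\mathsf M).$$
Wherever $\Delta\neq0$,
$$(z-P)^{-1}=\mathsf R+\mathsf{RA}(1-\mathsf M)^{-1}\mathsf{BR}.$$
The absolute row sums of $\mathsf M$ are bounded. Hence $|\Delta|\le C^N$, and Cramer's rule bounds the resolvent by $C^N/|\Delta|$. The resolvent is meromorphic, with residues of finite rank.

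The function $\Delta$ is analytic in $1/z$ and equals $1$ at infinity. By Jensen's formula, it has at most $CN$ zeros in a slightly smaller disc of the variable $1/z$. Divide out their Blaschke factors and apply Harnack's inequality. This gives $|\Delta(z)|\ge(d/C)^{CN}$ at points near the unit circle whose distance from the zeros is at least $d$, for any $d\le1$.

Some circle with radius in the stated range allows $d=\delta/(CN)$. On it the resolvent is at most $e^{CN\lambda}\le e^{\lambda^3}$. Cauchy's formula completes the proof. ∎

The next lemma is a loop erasure that preserves parity.

**Lemma A.4.** *Let $u_0,\dots,u_n$ be a path with increments $\xi_k$. Suppose that $G(u_0),\dots,G(u_{n-1})$ lie in $M$ cells, each of length at most $\delta$. There are indices $0=k_0<\dots<k_{n'}=n$, with $n'\le2M$ and $k_i\equiv i\pmod2$, such that*
$$|u_{k_i}-G(u_{k_{i-1}})-\xi_{k_i}|\le\delta.$$

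*Proof.* Given $k_{i-1}<n$, let $k_i-1$ be the last index $k<n$ of the same parity for which $G(u_k)$ lies in the same cell as $G(u_{k_{i-1}})$. No combination of cell and parity is used twice. ∎

Let $G$ be regular, and divide $I$ into $M=\lceil2R\sqrt\lambda\rceil=O(\lambda^{5/6})$ equal cells. A path from $a\in I$ to $u$ with action below $\ell\le1$ stays in $[-bR-1,bR+1]$ after time $0$. Lemma A.4 shortens it while increasing the square root of its action by at most $\sqrt{2M/\lambda}=o(1)$.

Require the chain to follow the shortened path to within $\lambda^{-B}$. By regularity, a step with increment $\xi$ has density at least $e^{-\lambda\xi^2}/C$ on its target interval. Let $\mathrm{Unif}_u$ be the uniform law on $[u-\lambda^{-B},u+\lambda^{-B}]$. Since $M\log\lambda=o(\lambda)$, we obtain
$$P^{n'}(a,\cdot)\ge e^{-(\ell+o(1))\lambda}\,\mathrm{Unif}_u\qquad\text{for some }n'\le2M\text{ with }n'\equiv n\ (\mathrm{mod}\ 2).\tag{5}$$
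If the original length $n$ is at most $2M$, no erasure is needed and we may take $n'=n$.

Call an eigenvalue $\theta\ne1$ of $P$ *slow* if $|\theta|\ge1-e^{-\lambda}$.

**Lemma A.5.** *Fix $c<\kappa'$. For large $\lambda$, the following hold for every regular $G$ with $\mathcal E_I\le c$.*

*(i) If $c<\kappa$, there is no slow eigenvalue.*

*(ii) There is at most one slow eigenvalue, counted with algebraic multiplicity. It is real, and it has the sign of $\beta$ if $\beta\ne0$.*

*Proof.* Choose $\ell<1$ with $c<\ell^{3/2}\kappa'$, and with $c<\ell^{3/2}\kappa$ in case (i). Cut off $H$ just outside $I$. This gives an admissible map whose cost satisfies the same strict inequality. Its paths from $I$ with action below $\ell$ are the same as those of $G$.

*Step 1. Every slow eigenvalue satisfies $|\theta^2-1|\le\delta_1:=\lambda^3e^{-\lambda}$.*

Let $Pr=\theta r$. The function $r$ is continuous, and (4) gives $\|r\|\le C|r|_I$. Normalize it so that $|r|_I=r(a)=1$ for some $a\in I$. Put $\zeta=\theta/|\theta|$ and $h_n=1-\operatorname{Re}(\zeta^{-n}r)$. On $I$ we have
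$$h_n\ge0,\qquad h_n+h_{n'}\ge2-|\zeta^n+\zeta^{n'}|\ge\tfrac14|\zeta^n-\zeta^{n'}|^2.$$
By (3),
$$\int_Ih_n\,dP^n(a,\cdot)\le1-|\theta|^n+C\nu\le2ne^{-\lambda}.$$
Consequently, if $n<n'$ and the laws $P^n(a,\cdot)$ and $P^{n'}(a,\cdot)$ both dominate a measure of mass $p$ on $I$, then
$$p\,|\zeta^n-\zeta^{n'}|^2\le16n'e^{-\lambda}.\tag{6}$$

Lemma A.1(iii), scaled to depth $\ell$, and (5) provide such a pair with $n'-n\in\{1,2\}$, $n'\le CR$ and $p=e^{-(\ell+o(1))\lambda}$. So $\alpha=|\arg\zeta^2|$ is exponentially small.

Suppose that $\alpha>0$, and consider the times
$$n_j=1+2j\lfloor1/(M\alpha)\rfloor,\qquad0\le j\le M.$$
They are at most $3/\alpha$, and the numbers $\zeta^{n_j}$ are at mutual distances at least $1/(CM)$. For each $j$, (3) shows that some cell contains $G(X_{n_j-1})$ with probability at least $1/(2M)$. Two values of $j$ share a cell. The corresponding laws $P^{n_j}(a,\cdot)$ then have common mass at least $1/(CM)$ on that cell. Now (6) gives $\alpha\le CM^3e^{-\lambda}$, which proves the step.

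*Step 2. Construction of traps.*

Suppose that the lemma fails along a sequence $\lambda\to\infty$. Choose a real invariant subspace $V$ of dimension $d\in\{1,2\}$ all of whose eigenvalues are slow. Take $d=2$ whenever there are at least two slow eigenvalues. Passing to a subsequence, we may assume that $d$ is constant.

Parametrize $V$ linearly as $r_e=\langle e,\mathbf r\rangle$, $e\in\mathbb R^d$, with $|e|/C\le\|r_e\|\le C|e|$. Write $Pr_e=r_{\mathsf Te}$. The powers of the matrix $\mathsf T$ are uniformly bounded, and we claim that
$$\|\mathsf T^2-1\|\le C\delta_1.\tag{7}$$
By Step 1, the diagonal entries $z_i$ of the Schur form of $\mathsf T^2$ are within $\delta_1$ of $1$. If $d=2$ and $x$ is the off-diagonal entry, the $n$th power has off-diagonal entry $x\sum_{i<n}z_1^iz_2^{n-1-i}$. Taking $n=\lfloor1/(10\delta_1)\rfloor$ gives $|x|\le C\delta_1$. This proves (7).

Combining (7) with (4) for $n=2$ gives $|r_e|_I\ge|e|/C$. Along a further subsequence, $\mathsf T$ converges to an involution $\mathsf J$, and the convex hull of $\mathbf r(I)$ converges in Hausdorff distance to a compact convex set $\mathcal C$. Since $\mu(\mathbf r)=0$, (3) gives $0\in\mathcal C$. The lower bound on $|r_e|_I$ then shows that $\mathcal C$ has nonempty interior.

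Put $\mathsf s(e)=\max_Ir_e$. By (3),
$$\mathsf s(\mathsf Te)\le\mathsf s(e)+C\nu|e|.\tag{8}$$
So $\mathsf J^{\top}$ maps $\mathcal C$ into itself, and onto itself because it is an involution.

A compact convex set in $\mathbb R^d$ is the closed convex hull of its exposed points. We can therefore choose a $\mathsf J^\top$-invariant set of exposed points $p_1,\dots,p_m$ with $m\ge d+1$. Define $\varsigma$ by $\mathsf J^\top p_j=p_{\varsigma(j)}$. Let $e_j$ expose $p_j$, so that $\mathsf Je_j$ exposes $p_{\varsigma(j)}$. Let $a_j$ maximize $r_{e_j}$ on $I$.

Take $u\in A_n^\ell(a_j)$ and let $n'$ be as in (5). Put $e=e_j$ if $n$ is even and $e=\mathsf Te_j$ if $n$ is odd. The function $\mathsf s(e)-r_e$ is nonnegative on $I$. By (3), (7) and (8),
$$\int_I(\mathsf s(e)-r_e)\,dP^{n'}(a_j,\cdot)\le CM\delta_1.$$
By (5), its mean under $\mathrm{Unif}_u$ is at most $e^{-(1-\ell-o(1))\lambda}$. So the point $\mathrm{Unif}_u(\mathbf r)$ nearly maximizes $\langle e,\cdot\rangle$ over the convex hull of $\mathbf r(I)$. It follows that this point tends to $p_{\varsigma^n(j)}$, uniformly in $n$ and $u$.

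Let $U_j$ be the set of $u$ for which $\mathrm{Unif}_u(\mathbf r)$ lies in a small fixed ball about $p_j$. For large $\lambda$, these sets form a system of $m$ traps of depth $\ell$.

In case (i) this contradicts the definition of $\kappa$. If $d=2$, then $m\ge3$, which contradicts Proposition 3.1(b). If $d=1$, then $\varsigma$ is the identity exactly when $\theta>0$, so the same proposition determines the sign. ∎

For the lower bound we must turn traps into slow mixing. A trap might be left in stages, through several shallow attractors, in a time much shorter than its depth suggests. We prevent this by adding narrow spikes to the map, which return the chain to the bottom of the trap at arbitrarily small cost.

**Lemma A.6.** *Let $0<\varepsilon<1/10$. There are an admissible $G_1$ with $\mathcal E(G_1)<\kappa+\varepsilon$, positive numbers $\eta_0,R_1$ and points $v_1,v_2$ with the following property. For large $\lambda$, if $|G-G_1|\le\eta_0$ on $[-R_1,R_1]$, then*
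$$\|P^n(v_1,\cdot)-P^n(v_2,\cdot)\|_{TV}\ge\tfrac12\qquad\text{for all }n\le e^{(1-10\varepsilon)\lambda}.$$

*Proof.* By Proposition 3.1(b), some $G_0$ of cost below $\kappa+\varepsilon$ has a system of two traps of depth $1$. Let $d_j(u)$ be the infimum of the square root of the action over all $G_0$-paths to $u$ that start at some $a_i$ and have length $n\ge1$ with $\varsigma^n(i)=j$. The function $d_j$ is $1$-Lipschitz, and
$$d_{\varsigma(j)}(G_0(u)+\xi)\le\sqrt{d_j(u)^2+\xi^2}.$$
We may take $U_j=\{d_j<1\}$. Choose $R_1$ with $U_1\cup U_2\subset[-R_1+1,R_1-1]$.

Divide $[-R_1,R_1]$ into $N/2$ equal cells of length $\delta$, with the even number $N$ so large that $\delta\sqrt N\le\varepsilon$. Put $\eta_0=\varepsilon/(4N)$ and $\rho=\sqrt{\varepsilon/N}$. In each $U_j$, choose finitely many *marked points* such that every point of $U_j$ is within $\rho$ of one of them.

For a marked $v\in U_j$, take a path in the definition of $d_j(v)$ whose action is below $(d_j(v)+\eta_0)^2$. Multiply its increments by a factor decreasing from $1$ to $0$. The image of its endpoint under $G_0$ then moves continuously from $G_0(v)$ to a point $z(v)$ with $d_{\varsigma(j)}(z(v))=0$. By the intermediate value theorem, every $y$ between these two points satisfies
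$$d_{\varsigma(j)}(y+\xi)\le\sqrt{(d_j(v)+\eta_0)^2+\xi^2}.$$

Near each marked $v$, define $G_1=(1-\chi)G_0+\chi z(v)$. Here $\chi$ is continuous with values in $[0,1]$, equals $1$ within distance $\iota$ of $v$, and vanishes beyond distance $2\iota$. Elsewhere let $G_1=G_0$.

Take $\iota\le\rho/4$ sufficiently small. Then the modified intervals are disjoint and lie in their traps, $\mathcal E(G_1)<\kappa+\varepsilon$, and every $G$ as in the statement satisfies
$$d_{\varsigma(j)}(G(u)+\xi)\le\sqrt{d_j(u)^2+\xi^2}+4\eta_0,\qquad u\in U_j.\tag{9}$$
If $u$ is within $\iota$ of a marked point, then (9) holds with $d_j(u)$ replaced by $0$. Also, $G(U_j)\subset[-R_1,R_1]$.

Start the chain at a marked point $v_j\in U_j$. Call the time $n$ *good* if $X_n\in U_{\varsigma^n(j)}$ and $G(X_n)\in U_{\varsigma^{n+1}(j)}$. Call it a *reset* if $X_n$ is within $\iota$ of a marked point of $U_{\varsigma^n(j)}$. Time $0$ is both. After a good time, the next time is a reset with conditional probability at least $e^{-2\rho^2\lambda}$.

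Let $n$ be the first time that is not good, and let $n_0<n$ be the last reset before it. By (9), $d_{\varsigma^n(j)}(X_n)\ge1-\varepsilon$. Apply Lemma A.4 to $X_{n_0},\dots,X_n$, and iterate (9) along the shortened path. This gives at most $N$ indices $k_i\in(n_0,n]$ with
$$1-\varepsilon\le\Big(\sum_i\xi_{k_i}^2\Big)^{1/2}+\delta\sqrt N+4N\eta_0.$$
Hence $\sum_i\xi_{k_i}^2\ge(1-3\varepsilon)^2$.

Put $T=\lceil e^{3\rho^2\lambda}\rceil$, and distinguish the cases $n-n_0>T$ and $n-n_0\le T$. In the second case, take a union bound over the indices and use the chi-square tail. The probability that some time up to $t$ is not good is then at most
$$t\,(1-e^{-2\rho^2\lambda})^T+Ct\,T^N\lambda^Ne^{-(1-3\varepsilon)^2\lambda}.$$
Since $T^N\le Ce^{3\varepsilon\lambda}$, this tends to $0$ for $t=e^{(1-10\varepsilon)\lambda}$. The chains from $v_1$ and $v_2$ therefore stay in different traps with probability tending to $1$. ∎

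**Lemma A.7.** *Let $1\le\ell<2$ and $c>\ell^{3/2}\kappa$. There are a constant $R_0$ and, for large $\lambda$, an event $\Omega_\lambda$ of probability at least $e^{-c\Lambda}$ on which $G$ is regular and*
$$\mathcal E_I\le c,\qquad|G(u)|\le b\max(|u|,R_0)\ \text{ for all }u,\qquad\tau>e^{\ell\lambda}.$$

*Proof.* Rescale the map of Lemma A.6, with $\varepsilon$ small. We obtain $G_1(u)=\beta u+H_1(u)$ with $\mathcal E(G_1)<c$, for which the conclusion of that lemma holds up to time $e^{\ell'\lambda}$ for some $\ell'>\ell$.

Put $\varphi(x)=LH_1(x/L)/S_g$ and $h=c_g*\varphi$. Then
$$\tfrac12\|h\|_{CM}^2=\tfrac12\int\varphi\,(c_g*\varphi)\le\tfrac12S_g\int\varphi^2=\mathcal E(G_1)\Lambda.$$
The function $h(Lu)/L$ converges uniformly to $H_1(u)$, and its $L^2$ norm is at most that of $H_1$.

Let $\Omega_\lambda$ be the event that $G$ is regular and $|W-h|\le\lambda^{1/6}$ on $[-LR,LR]$. The latter inequality with $h=0$ has probability tending to $1$. So the shift inequality and (2) give the required probability.

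On $\Omega_\lambda$ we have $|H(u)-h(Lu)/L|\le C\lambda^{-1/3}$ on $I$. Hence $\mathcal E_I\le\mathcal E(G_1)+o(1)$ and $|H-H_1|_I=o(1)$. Together with regularity, this gives the first two assertions. Finally, Lemma A.6 gives $\|P^n-\Pi\|\ge1/4$ at $n=\lfloor e^{\ell'\lambda}\rfloor$. By Lemma A.3, this is impossible if $\tau\le e^{\ell\lambda}$. ∎

To finish the proof of the theorem, take $\lambda=\log t$. If $G$ is regular and $\tau>t$, there is a slow eigenvalue. Lemma A.5(i), (1) and (2) therefore give
$$\mathbb P(\tau>t)\le e^{-(c-o(1))\Lambda}\qquad\text{for every }c<\kappa.$$
Lemma A.7 with $\ell=1$ gives $\mathbb P(\tau>t)\ge e^{-c\Lambda}$ for every $c>\kappa$. Since $\kappa\Lambda=K(\log t)^{3/2}$, the theorem follows. ∎

### Proof of Theorem 3.3

By concentration, $\sup_x(|g(x)|-b|x|)$ and $\sup_x|f(x)|/(1+|x|)$ have moments of all orders. So every moment of $f(X(\mathbf s,t))$ is bounded uniformly in $t$. We may therefore take the limit $t\to\infty$ conditionally on $(f,g)$ and then integrate. For $k\ge1$ this gives
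$$C(k)-C_\infty=\mathbb E\gamma(k),\qquad\gamma(k)=\mathbb E_f\,\mu\big(f\cdot(P^k-\Pi)f\big),$$
where $\mathbb E_f$ integrates over $f$ alone.

Fix a small $\varepsilon>0$ and define $\lambda$ by $k=e^{(1+2\varepsilon)\lambda}$. Regarded as a function of the rescaled variable, $f$ satisfies $\mathbb E_f\|f\|^2\le C\lambda^2$. Call a quantity *negligible* if it is $O(\exp(-\lambda^\alpha))$ for some $\alpha>3/2$. By (2) and the Cauchy–Schwarz inequality, irregular maps contribute a negligible amount to all the covariances considered.

*Part (a).* The Markov property replaces $f(X(\mathbf s^*,t+k))$ by $P^kf(X(\mathbf s^*,t))$ in the covariance. If $P^k$ is further replaced by $\Pi$, the covariance tends to $C_\infty$ as $t\to\infty$. By (3), the limiting error for regular $G$ is at most $C\lambda^2\|P^k-\Pi\|$.

This norm is always bounded. By Lemmas A.3 and A.5(i), it is negligible when $\mathcal E_I\le c<\kappa$. Now apply (1), and let $c\uparrow\kappa$ and $\varepsilon\downarrow0$.

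*Part (b).* We first show that a single slow mode carries a positive weight.

**Lemma A.8.** *Fix $c<\kappa'$, and let $G$ be regular with $\mathcal E_I\le c$. If $\tau\le e^{(1+\varepsilon)\lambda}$, then $\gamma(k)$ is negligible. Otherwise let $\theta$ be the slow eigenvalue, and let $r$ be a real eigenfunction with $\|r\|=1$. Then, up to a negligible error,*
$$\gamma(k)=\theta^k\mu(r^2)\,Q\qquad\text{for some }Q\ge\lambda^{-C}.$$

*Proof.* The first assertion is Lemma A.3 with $\delta=e^{-(1+\varepsilon)\lambda}$. In the other case, Lemmas A.3 and A.5(ii) give a functional $l$ with $l(r)=1$ and $lP=\theta l$ such that, for all $j\ge1$,
$$\|P^j-\Pi-\theta^j\,r\otimes l\|\le\exp(\lambda^3-je^{-\lambda}/2).\tag{10}$$
Letting $j\to\infty$ shows that $l$ is a norm limit of signed measures, and hence is a signed measure.

Let $n$ be an even integer within $2$ of $e^{(1+\varepsilon/2)\lambda}$, and put $\vartheta=\theta^n$. Then $0\le1-\vartheta\le2e^{-\varepsilon\lambda/2}$. The right side of (10) is below $\nu$ for $j\ge n$. In particular, $\|l\|\le C$.

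*Step 1. The measure $r\mu$ is nearly a positive multiple of $l$.*

For the stationary chain put $Z=r(X_0)$, $Z'=r(X_n)$ and $\mathfrak m=\mu(|r|)$. Expectations in this step are conditional on $g$. The variables $Z$ and $Z'$ have the same law, and $E(Z'\mid X_0)=\vartheta Z$.

Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi''(x)=1/(|x|+\nu)$. Taylor's formula at $\vartheta Z$ gives
$$E\frac{(Z'-\vartheta Z)^2}{2(|Z|+|Z'|+\nu)}\le E\Phi(Z)-E\Phi(\vartheta Z)\le(1-\vartheta)\,E\big[|Z|\log(1+|Z|/\nu)\big].$$
Since $|r|\le w$, (3) bounds the right side by $C(1-\vartheta)\lambda^2(\mathfrak m+\nu)$. The Cauchy–Schwarz inequality now yields
$$E|Z'-\vartheta Z|\le\delta_2(\mathfrak m+\nu),\qquad\delta_2=e^{-\varepsilon\lambda/5}.$$

Let $\|\psi\|\le1$, and compute $E[\psi(X_n)(Z'-\vartheta Z)]$ using (10) and $\mu(r)=0$. By (3), the event $X_n\notin I$ contributes at most $C\sqrt\nu$. We obtain
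$$|\mu(r\psi)-\vartheta^2\mu(r^2)\,l(\psi)|\le\delta_2\mathfrak m+C\sqrt\nu.$$
The choice $\psi=\operatorname{sgn}r$ gives $\mathfrak m\le C\mu(r^2)+C\sqrt\nu$. Hence, for every $\psi\in\mathcal B$,
$$|\mu(r\psi)-\mu(r^2)\,l(\psi)|\le C\big(\delta_2\,\mu(r^2)+\sqrt\nu\big)\|\psi\|.$$
Take $\psi=f$ and use (10) with $j=k$. This gives
$$\gamma(k)=\theta^k\mu(r^2)\big[\mathbb E_f\,l(f)^2+O(\lambda^2\delta_2)\big]+O(\lambda^2\sqrt\nu).$$

*Step 2. We have $\mathbb E_f\,l(f)^2\ge\lambda^{-C}$.*

The inequality $|l|\le|\theta|^{-1}|l|P$ and (3) give $|l|(w_*)\le C\nu$. Since $l(r)=1$, it follows that $|l|(I)\ge1/2$.

Return to the original variable $x$. The measure $l=\theta^{-1}lP$ is the convolution of $N(0,\sigma_\eta^2)$ with a signed measure of total variation at most $C$. So its Fourier transform satisfies
$$|\hat l(\omega)|\le Ce^{-\sigma_\eta^2\omega^2/2}.$$
Its density has squared $L^2$ norm at least $1/(8LR)$, which is of order $\lambda^{-5/6}$. By Plancherel's theorem, the integral of $|\hat l|^2$ over $\{\omega^2\le2\sigma_\eta^{-2}\log\lambda\}$ is therefore at least $1/\lambda$.

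On this set the spectral density of $c_f$ is at least $\lambda^{-C}$, by (C). The variance of $l(f)$ is the integral of $|\hat l|^2$ against that density, which proves the step. Since $\delta_2$ is exponentially small, the lemma follows. ∎

Now choose $(1+2\varepsilon)^{3/2}\kappa<c_1<c_2<\kappa'$. Let $\Omega_\lambda$ be the event of Lemma A.7 with $\ell=1+2\varepsilon$ and $c=c_1$. On this event $\tau>k$, so $|\theta|^k\ge1/4$. We claim that also
$$\mu(r^2)\ge e^{-C\lambda}\qquad\text{on }\Omega_\lambda.\tag{11}$$

Put $I_0=[-R_0,R_0]$. On $\Omega_\lambda$, (3) holds with $R_0$ in place of $R$ and $o(1)$ in place of $\nu$. By (4), there is $a\in I$ with $|r(a)|\ge1/C$. For $j=\lceil\lambda\rceil$, the law $P^j(a,\cdot)$ has density at most $\sqrt\lambda$, so
$$1/C\le\theta^{2j}r(a)^2\le P^jr^2(a)\le\sqrt\lambda\int_{I_0}r^2+o(1).$$
Moreover $\mu(I_0)\ge1/2$, so $\mu=\mu P$ has density at least $e^{-C\lambda}$ on $I_0$. This proves (11).

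Let $s_k=(\operatorname{sgn}\beta)^k$ if $\beta\ne0$. If $\beta=0$, take $k$ even and $s_k=1$. There are three estimates for regular $G$.

- If $\mathcal E_I\le c_2$, then $s_k\gamma(k)$ is nonnegative up to a negligible error, by Lemmas A.5(ii) and A.8.
- On $\Omega_\lambda$ we have $s_k\gamma(k)\ge e^{-C\lambda}$, by Lemma A.8 and (11).
- In all cases $|\gamma(k)|\le C\lambda^2$.

Together with (1), these give, up to a negligible error,
$$s_k\,\mathbb E\gamma(k)\ge e^{-C\lambda-c_1\Lambda}-C\lambda^2e^{-(c_2-o(1))\Lambda}=e^{-(c_1+o(1))\Lambda}.$$
Letting $\varepsilon\downarrow0$ and $c_1\downarrow\kappa$ gives the lower bound matching part (a). ∎
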